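\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Distribution Mixtures: Optimal Rademacher Complexity Bounds\\ for Independent and Adaptive Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best constant with which the Rademacher complexity of a distribution mixture bounds that of one of its components. For unlabeled data sampled with probability $p\le 1/2$, Zhang and LeCun obtained a factor that tends to $(2-p)/(1-p)^2$. We find the optimal factor for every $p<1$, every sample size and every confidence level. It tends to $1/(1-p)$. For $n$ supervised and $m$ joint samples the exact constant is $m/\E\min(N,n)$, where $N$ is binomial with parameters $m$ and $1-p$. The same constant holds when both samples are collected adaptively, which gives an exact comparison between smoothed adversaries and independent data. The result extends to all convex functionals and to an exactly described set of sample weights. The optimal constant for stratified sampling is also found.
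\end{abstract}

\section{Introduction}

A model trained on a mixture of data sources is often evaluated on only one of them. In universum prescription \cite{ZL17}, labeled data from a distribution $\bD$ are mixed with unlabeled data from a distribution $\bU$, which receive a label outside the supervised task and are sampled with probability $p$. The main theorem of \cite{ZL17} transfers a bound on Rademacher complexity \cite{BM02} from the mixture to $\bD$. If $p\le 1/2$ and $N$ of the $m$ joint samples are labeled, then with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\R_N(\F,\bD)\le \frac{2-p}{1-p}\cdot\frac{\R_m(\F,(1-p)\bD+p\bU)}{1-p-\sqrt{\log(1/\delta)/(2m)}},
\end{equation}
provided that the last denominator is positive.

We show that the factor $(2-p)/(1-p)$ and the restriction $p\le 1/2$ can both be deleted, and we replace what remains by the smallest valid constant. We then show that independence is not needed. Each sample may be drawn from a distribution chosen after seeing all earlier samples and their Rademacher signs, and the optimal constant stays exactly the same.

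The closest earlier argument is the proof of \eqref{eq:old} itself, which contains the inequality $\E[N\R_N(\F,\bD)]\le m\R_m(\F,(1-p)\bD+p\bU)$. For i.i.d.\ samples, our upper bound follows from it and the standard facts that $k\R_k$ increases and $\R_k$ decreases in $k$. Most of our work concerns the adaptive case. Lin and Han \cite[Lemma D.4]{LH26} compare centered i.i.d.\ empirical processes under a bounded density ratio by rejection sampling. Vardhan, Ghosh and Mazumdar \cite{VGM25} study the opposite direction, bounding a mixture by its components.

For adaptive data, the standard tool is the coupling lemma of Haghtalab, Roughgarden and Shetty \cite{HRS21}, generalized by Block et al.\ \cite{BDGR22} and used in current work such as \cite{VBRS26}. If each conditional distribution has density at most $1/q$ with respect to a base distribution, the lemma embeds $n$ adaptive samples in $kn$ independent ones, with failure probability at most $n(1-q)^k$. Comparisons derived from it therefore use on the order of $q^{-1}n\log n$ independent samples and carry an additive error. Ours has no additive error, loses a factor of at most $1+n^{-1/2}$ with $\lceil n/q\rceil$ independent samples, and is optimal for any number of them.

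Stratified samples arise in multi-distribution learning. Zhang et al.\ \cite[Section 7]{ZZCDL24} bound their complexity by $72$ times that of the corresponding mixture, assuming that each stratum has at least logarithmically many samples. We obtain the exact constant with no such assumption, even for adaptively chosen strata. It is less than $e/(e-1)$, the constant familiar from Poissonization inequalities \cite{VW96}.

\section{Sampling from Distribution Mixtures}

In this section we describe how the two samples may be collected. Let $\mathcal X$ be a measurable space, whose points may be input--label pairs. Fix integers $m,n\ge 1$ and $p\in[0,1)$, and put $q=1-p$. Bold letters denote measures, and inequalities between measures hold on every measurable set.

\begin{definition}[Sampling process]
A sampling process $X$ of length $n$ consists of a filtration $(\G_t)_{t=0}^n$ and $\G_t$-measurable pairs $(X_t,\eta_t)\in\mathcal X\times\{-1,1\}$, $1\le t\le n$, with the following property. Given $\G_{t-1}$, the sample $X_t$ has a conditional distribution $\bD_t$, the sign $\eta_t$ is uniform, and the two are independent.
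\end{definition}

We compare a \emph{supervised} process $X$ of length $n$ with a \emph{joint} process $Z$ of length $m$. The latter has its own filtration, signs $\xi_i$ and conditional distributions $\bP_i$. We use two assumptions.

\begin{enumerate}
\item (Class assumption) $\F$ is a nonempty, countable, uniformly bounded family of measurable real functions on $\mathcal X$.
\item (Mixture assumption) There is a nonrandom measure $\bB$ such that, almost surely,
\begin{equation}\label{eq:mix}
q\bD_t\le \bB\le \bP_i\qquad\text{for all } t\le n,\ i\le m.
\end{equation}
\end{enumerate}

The class assumption is in force throughout, and countability serves only to make suprema measurable. The mixture assumption makes each $\bD_t$ a component of weight $q$ of each $\bP_i$.

\subsection{Independent Sampling}

In the setting of \cite{ZL17}, $\bD_t=\bD$ and $\bP_i=q\bD+p\bU$. The mixture assumption holds with $\bB=q\bD$.

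\subsection{Adaptive Sampling}

The same choice of $\bB$ allows $\bP_i=q\bD+p\bU_i$ with $\bU_i$ depending on the past, as when hard unlabeled examples are mined during training. Alternatively, let $\bB=\bP_i=\bP$ be a fixed distribution. Then $\bD_t$ may be any past-dependent distribution of density at most $1/q$ with respect to $\bP$. This is the smoothed adversary of \cite{HRS21,BDGR22}.

\subsection{Stratified Sampling}

In a class-balanced dataset, each sample comes from a single class, and only the average of the sampling distributions equals $\bD$. For such data we take the joint sample to be i.i.d.\ from a fixed distribution $\bP$, and weaken \eqref{eq:mix} to
\begin{equation}\label{eq:avg}
\frac qn\sum_{t=1}^n\bD_t\le\bP\qquad\text{almost surely.}
\end{equation}
The $\bD_t$ may still depend on the past.

\section{Theoretical Results}

In this part we state the bounds. All proofs are in the supplemental section.

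\begin{definition}[Rademacher complexity]
The Rademacher complexity of $\F$ under a sampling process $X$ is
\[
\R_n(\F,X)=\E\left[\sup_{f\in\F}\frac1n\sum_{t=1}^n\eta_tf(X_t)\right].
\]
If $\bD_t=\bD$ for all $t$, we write $\R_n(\F,\bD)$. As in \cite{ZL17}, $\R_0(\F,\bD)=0$.
\end{definition}

For i.i.d.\ samples this is the usual definition. When later samples depend on earlier signs, it is a distribution-dependent sequential complexity of the kind introduced in \cite{RST11}. From now on,
\[
N\sim\mathrm{Binomial}(m,q),\qquad \kappa(k)=\E\min(N,k).
\]

\begin{theorem}[Optimal Rademacher complexity bound on distribution mixture]\label{thm:main}
Under the mixture assumption,
\begin{equation}\label{eq:main}
\R_n(\F,X)\le\frac{m}{\kappa(n)}\,\R_m(\F,Z).
\end{equation}
For every $m$, $n$ and $p$, the constant is the smallest possible, even for independent sampling and finite classes. In particular, if $m\ge n/q$, then
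\begin{equation}\label{eq:simple}
n\,\R_n(\F,X)\le\left(1+n^{-1/2}\right)m\,\R_m(\F,Z).
\end{equation}
\end{theorem}

In \eqref{eq:old} the supervised sample size is the random number $N$. The next theorem gives the optimal statement of that form. For $0\le\delta<1-p^m$, let
\[
k_\delta=\max\bigl\{k\in\{1,\dots,m\}:\Pr[1\le N<k]\le\delta\bigr\}.
\]
Larger $\delta$ are trivial, because the event $N=0$ then has probability at least $1-\delta$.

\begin{theorem}[Optimal bound for a random number of supervised samples]\label{thm:prob}
Let $0\le\delta<1-p^m$. With probability at least $1-\delta$ over $N$,
\begin{equation}\label{eq:prob}
\R_N(\F,\bD)\le\frac{m}{\kappa(k_\delta)}\,\R_m(\F,q\bD+p\bU).
\end{equation}
For every $m$, $p$ and $\delta$, no smaller constant is valid for all $\F$, $\bD$ and $\bU$. Moreover, for $\delta>0$,
\begin{equation}\label{eq:explicit}
q-\sqrt{\frac{\min(1,4q)\log(1/\delta)}{2m}}\ \le\ \frac{\kappa(k_\delta)}{m}\ \le\ q.
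\end{equation}
\end{theorem}

By \eqref{eq:explicit}, the constant in \eqref{eq:prob} is smaller than that in \eqref{eq:old} by a factor of at least $(2-p)/(1-p)\ge2$. It is finite for every $m$, and even for $\delta=0$, where it is at most $m/(1-p^m)$.

Theorem \ref{thm:main} is the equal-weight case of a stronger comparison, which also covers the higher moments and exponential moments of Rademacher sums.

\begin{theorem}[Convex comparison with weights]\label{thm:weights}
Suppose that the mixture assumption holds. Let $c_t$ be $\G_{t-1}$-measurable real weights such that, almost surely,
\begin{equation}\label{eq:weights}
\sum_{t\in J}|c_t|\le\kappa(|J|)\qquad\text{for all }J\subseteq\{1,\dots,n\}.
\end{equation}
Then for every $d$, every bounded measurable $g:\mathcal X\to\mathbb R^d$ and every convex $\Phi:\mathbb R^d\to\mathbb R$,
\begin{equation}\label{eq:convex}
\E\,\Phi\left(\sum_{t=1}^nc_t\eta_tg(X_t)\right)\le\E\,\Phi\left(\sum_{i=1}^m\xi_ig(Z_i)\right).
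\end{equation}
Conversely, nonrandom weights that satisfy \eqref{eq:convex} in every instance of independent sampling must satisfy \eqref{eq:weights}.
\end{theorem}

The weights show where the difficulty with adaptive data lies. Rejection sampling along a stream of $m$ joint samples captures the $t$-th supervised sample with probability $\Pr[N\ge t]$, so it favors early samples. Independent samples can be put in a random order, which equalizes these probabilities at $\kappa(n)/n$. An adaptive process cannot be reordered, and using the smallest probability $\Pr[N\ge n]$ for all $t$ loses a factor of about $2$ when $n=qm$ is large and $p>0$ is fixed. Theorem \ref{thm:weights} says that the weights $\Pr[N\ge t]$ may nevertheless be assigned in any order, even one chosen adaptively.

If only the average of the supervised distributions is a component of the mixture, the optimal constant changes.

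\begin{theorem}[Optimal bound for stratified samples]\label{thm:avg}
If \eqref{eq:avg} holds, then
\begin{equation}\label{eq:avgbound}
\R_n(\F,X)\le\frac{m}{n\left(1-(1-q/n)^m\right)}\,\R_m(\F,\bP).
\end{equation}
For every $m$, $n$ and $p$, the constant is the smallest possible, even for nonrandom $\bD_t$ and finite classes.
\end{theorem}

For $p=0$ and $m=n$, the constant is $1/(1-(1-1/n)^n)<e/(e-1)$.

Finally, we turn to generalization. Write $\bD f=\int f\,d\bD$, and define the expected uniform generalization gap
\[
\Gap_n(\F,\bD)=\E\left[\sup_{f\in\F}\left(\bD f-\frac1n\sum_{t=1}^nf(X_t)\right)\right],\qquad X_1,\dots,X_n\text{ i.i.d.\ from }\bD.
\]

\begin{theorem}[Generalization of the supervised problem]\label{thm:gen}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the mixture assumption holds and the functions in $\F$ take values in $[0,M]$. For $0<\delta<1$, with probability at least $1-\delta$, all $f\in\F$ satisfy
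\[
\frac1n\sum_{t=1}^n\bD_tf\le\frac1n\sum_{t=1}^nf(X_t)+\frac{2m}{\kappa(n)}\R_m(\F,Z)+M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\item[(b)] For independent sampling,
\[
\Gap_n(\F,\bD)\le\frac{m}{\kappa(n)}\,\Gap_m(\F,q\bD+p\bU),
\]
and the constant is the smallest possible for every $m$, $n$ and $p$.
\end{enumerate}
\end{theorem}

Part (a) extends the usual i.i.d.\ form of the bound to adaptive data. Part (b) compares the two gaps directly, with no loss from symmetrization.

\section{Effect of the Sampling Probability}

Table \ref{tab:p} shows how the factors depend on $p$ for large samples. The main experiments of \cite{ZL17} use $p=0.2$, where the factor drops from $2.81$ to $1.25$.

\begin{table}[h]
\centering
\caption{Limiting factors as $m\to\infty$, with $\delta>0$ fixed or $n/m\to1-p$.}
\label{tab:p}
\medskip
\begin{tabular}{llcccc}
\textbf{BOUND} & \textbf{FACTOR} & $p=0$ & $p=0.2$ & $p=0.5$ & $p=0.8$\\ \hline
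Inequality \eqref{eq:old} & $(2-p)/(1-p)^2$ & 2 & 2.81 & 6 & none\\
Theorems \ref{thm:main} and \ref{thm:prob} & $1/(1-p)$ & 1 & 1.25 & 2 & 5\\
Theorem \ref{thm:avg} & $e/((e-1)(1-p))$ & 1.58 & 1.98 & 3.16 & 7.91
\end{tabular}
\end{table}

The comparison has no threshold at $p=1/2$, but growth like $1/(1-p)$ is unavoidable. In the examples that prove optimality, all functions take the same value on the unlabeled data. The constants therefore cannot be improved by assuming that the prescribed outputs are fitted perfectly. Nor does it help to assume that the functions are losses in $[0,M]$: the examples take values in $[-1,1]$, and the map $f\mapsto M(1+f)/2$ multiplies every complexity and every gap by $M/2$.

\section{Conclusion and Outlook}

We have determined the optimal form of the Rademacher complexity bound on distribution mixtures, for fixed and for random supervised sample sizes. Adaptive sampling does not change the constant $m/\kappa(n)$. Passing to stratified samples costs an extra factor that tends to $e/(e-1)$ when $n/m\to1-p$.

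Optimality here is over all function classes. Particular classes, such as those of finite VC dimension, can admit bounds with a better dependence on $q$ \cite{HRS21}. We have not determined the best constant in Theorem \ref{thm:gen}(b) for adaptive samples, or under conditions intermediate between \eqref{eq:mix} and \eqref{eq:avg}.

\begin{thebibliography}{99}
\bibitem{BM02} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR} 3, 2002.
\bibitem{BDGR22} A. Block, Y. Dagan, N. Golowich and A. Rakhlin. Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022. arXiv:2202.04690.
\bibitem{G57} D. Gale. A theorem on flows in networks. \emph{Pacific J. Math.} 7, 1957.
\bibitem{HRS21} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021. arXiv:2102.08446.
\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA} 58, 1963.
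\bibitem{LH26} Z. Lin and F. Han. Generative bootstrap processes. arXiv:2609.13471, 2026.
\bibitem{M81} C. McDiarmid. General percolation and random graphs. \emph{Adv. Appl. Probab.} 13, 1981.
\bibitem{RST11} A. Rakhlin, K. Sridharan and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. \emph{NIPS}, 2011.
\bibitem{R57} H. Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canad. J. Math.} 9, 1957.
\bibitem{VW96} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{VGM25} H. Vardhan, A. Ghosh and A. Mazumdar. Learning and generalization with mixture data. arXiv:2504.20651, 2025.
\bibitem{VBRS26} S. Voitovych, A. Block, A. Rakhlin and A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
\bibitem{ZL17} X. Zhang and Y. LeCun. Universum prescription: regularization using unlabeled data. \emph{AAAI}, 2017. arXiv:1511.03719.
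\bibitem{ZZCDL24} Z. Zhang, W. Zhan, Y. Chen, S. Du and J. Lee. Optimal multi-distribution learning. \emph{COLT}, 2024. arXiv:2312.05134.
\end{thebibliography}

\section*{Supplemental: proofs of Theorems \ref{thm:main}--\ref{thm:gen}}

The main proof has two steps. We first show that the joint sample dominates an adaptive sampler who is allowed $N$ draws, even if the sampler is told $N$ in advance. We then use that knowledge to spread the $N$ draws over the $n$ rounds with prescribed probabilities. The first step uses value functions, as is customary in online learning \cite{RST11}, and replaces one draw at a time, in the spirit of \cite{M81}. The second adapts the greedy construction behind the Gale--Ryser theorem \cite{G57,R57}.

The only result we quote is Hoeffding's lemma \cite{H63}: if $Y$ takes values in an interval of length $M$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2M^2/8}$ for all real $\lambda$.

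Fix $g$ and $\Phi$ as in Theorem \ref{thm:weights}. For a distribution $\bQ$ and a convex $\Psi:\mathbb R^d\to\mathbb R$, define
\begin{equation}\label{eq:A}
A_{\bQ}\Psi(v)=\int\frac{\Psi(v+g(x))+\Psi(v-g(x))}{2}\,\bQ(dx).
\end{equation}
This function is convex. The integrand is at least $\Psi(v)$, so $A_\bQ\Psi\ge\Psi$. Under the mixture assumption, let $\mathcal D$ be the nonempty set of distributions $\bD$ with $q\bD\le\bB$, and put
\[
V_0=\Phi,\qquad V_{k+1}(v)=\sup_{\bD\in\mathcal D}A_\bD V_k(v).
\]
A finite convex function on $\mathbb R^d$ is continuous, and $g$ is bounded. By induction, every $V_k$ is finite and convex, and $V_{k+1}\ge V_k\ge\Phi$. All random vectors below are bounded, so all expectations exist.

\begin{lemma}[Domination of a sampler who knows the sample size]\label{lem:value}
Under the mixture assumption,
\[
\E\,V_N(0)\le\E\,\Phi\left(\sum_{i=1}^m\xi_ig(Z_i)\right).
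\]
\end{lemma}

\begin{proof}
Let $\bP\ge\bB$ be a distribution and let $\bD\in\mathcal D$. Then $\bP-q\bD$ is a nonnegative measure of mass $p$. Bounding the integrand of \eqref{eq:A} from below under this measure gives $A_\bP V_k\ge qA_\bD V_k+pV_k$. Taking the supremum over $\bD$ at each point, we get
\[
A_\bP V_k\ge qV_{k+1}+pV_k\qquad\text{for all }k\ge0.
\]
Let $W_j=\sum_{k=0}^j\binom jkq^kp^{j-k}V_k$. By the linearity of $A_\bP$ and Pascal's rule,
\[
A_\bP W_j\ge\sum_{k=0}^j\binom jkq^kp^{j-k}\,(qV_{k+1}+pV_k)=W_{j+1}.
\]
Put $T_i=\sum_{l\le i}\xi_lg(Z_l)$. Conditioning on the past of the joint process and using $\bP_i\ge\bB$, we obtain
\[
\E\,W_{m-i}(T_i)=\E\,A_{\bP_i}W_{m-i}(T_{i-1})\ge\E\,W_{m-i+1}(T_{i-1}).
\]
Chaining these inequalities gives $\E\,\Phi(T_m)=\E\,W_0(T_m)\ge W_m(0)=\E\,V_N(0)$.
\end{proof}

\begin{lemma}[Online allocation of a random budget]\label{lem:budget}
Let $\omega=(\omega_1,\dots,\omega_n)$ be uniform on $[0,1]^n$ and independent of $N$. There are Borel functions $I_t=I_t(c_1,\dots,c_t,N,\omega)\in\{0,1\}$ such that, for every nonnegative vector $c$ satisfying \eqref{eq:weights},
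\[
\sum_{t=1}^nI_t\le N\qquad\text{and}\qquad\E I_t=c_t\quad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Let $K_t=N-I_1-\dots-I_t$ be the remaining budget. We construct the $I_t$ in order, keeping $K_t\ge0$ and
\begin{equation}\label{eq:inv}
\sum_{s\in J}c_s\le\E\min(K_t,|J|)\qquad\text{for all }J\subseteq\{t+1,\dots,n\}.
\end{equation}
For $t=0$ this is \eqref{eq:weights}. Suppose that it holds for $t-1$, and write $K=K_{t-1}$. Taking $J=\{t\}$ gives $c_t\le\Pr[K\ge1]$. Hence the smallest integer $h\ge1$ with $\Pr[K>h]\le c_t$ satisfies
\[
\Pr[K>h]\le c_t\le\Pr[K\ge h].
\]
Set $I_t=1$ if $K>h$, or if $K=h$ and $\omega_t\Pr[K=h]<c_t-\Pr[K>h]$. Otherwise set $I_t=0$. Since $K$ depends only on $N,\omega_1,\dots,\omega_{t-1}$ and the earlier weights, $\E I_t=c_t$. Since $h\ge1$, we have $K_t\ge0$. The thresholds in this rule depend only on $c_t$ and the distribution of $K$, so by induction $I_t$ is a Borel function of the stated arguments.

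To check \eqref{eq:inv}, let $J\subseteq\{t+1,\dots,n\}$ and $j=|J|$.

If $j<h$, then $I_t=1$ implies $K\ge j+1$. Thus $\min(K_t,j)=\min(K,j)$, and \eqref{eq:inv} follows from the induction hypothesis for $J$.

If $j\ge h$, then
\[
\min(K_t,j)=\min(K,j+1)-I_t.
\]
Indeed, when $K\ge j+1$ we have $I_t=1$ and both sides equal $j$. When $K\le j$, both sides equal $K-I_t$. Taking expectations and applying the induction hypothesis to $J\cup\{t\}$ gives \eqref{eq:inv}.
\end{proof}

All the optimality claims use one family of examples. Given positive integers $b$, $k$ and $L$, let $\mathcal X$ consist of $b$ disjoint blocks of $L$ points and one further point $u$. Let $\bD$ be uniform on the union of the blocks, and let $\bU$ be the point mass at $u$. Let $\F_{b,k}$ be the finite class of functions $\mathcal X\to\{-1,0,1\}$ that vanish at $u$ and are nonzero at no more than $k$ points of each block.

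\begin{lemma}[Complexity of sparse classes]\label{lem:sparse}
Let $L\to\infty$ with all other parameters fixed. Then
\begin{equation}\label{eq:ex1}
m\,\R_m(\F_{b,k},q\bD+p\bU)\to b\,\E\min\bigl(\mathrm{Binomial}(m,q/b),k\bigr).
\end{equation}
For $b=1$, nonrandom weights $c_t$ and i.i.d.\ samples $X_t$ from $\bD$,
\begin{equation}\label{eq:ex2}
\E\left[\max_{f\in\F_{1,k}}\sum_{t=1}^nc_t\eta_tf(X_t)\right]\to\max_{|J|\le k}\sum_{t\in J}|c_t|.
\end{equation}
In particular, $m\R_m(\F_{1,k},q\bD+p\bU)\to\kappa(k)$, and $\R_n(\F_{1,k},\bD)\to1$ for $1\le n\le k$. These last two limits also hold with $\Gap$ in place of $\R$.
\end{lemma}

\begin{proof}
With probability tending to $1$, no point other than $u$ is sampled twice. The maxima are bounded uniformly in $L$, so the complementary event does not affect the limits. When there is no repetition, a maximizing function selects up to $k$ sampled points in each block and matches the signs of their coefficients. The maximum in \eqref{eq:ex2} then equals the right side of \eqref{eq:ex2}. The unnormalized maximum in \eqref{eq:ex1} equals $\sum_{j=1}^b\min(N_j,k)$, where $N_j\sim\mathrm{Binomial}(m,q/b)$ counts the samples in block $j$. The same computation applies when all signs are $-1$. Since the mean of each $f\in\F_{1,k}$ under either distribution is at most $k/L$ in absolute value, this gives the limits for $\Gap$.
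\end{proof}

We can now prove the convex comparison, and deduce Theorems \ref{thm:main} and \ref{thm:prob} from it.

\begin{proof}[Proof of Theorem \ref{thm:weights}]
Since $c_t$ is $\G_{t-1}$-measurable, replacing $\eta_t$ by $-\eta_t$ on the event $c_t<0$ preserves the definition of a sampling process. We may therefore assume that $c_t\ge0$.

Take $(N,\omega)$ independent of $\G_n$, and let $\G'_t$ be generated by $\G_t$ and $(N,\omega)$. The conditional distribution of $(X_t,\eta_t)$ given $\G'_{t-1}$ is the same as that given $\G_{t-1}$. Evaluate the functions of Lemma \ref{lem:budget} at the random weights, and put
\[
K_t=N-\sum_{s\le t}I_s\ge0,\qquad S_t=\sum_{s\le t}I_s\eta_sg(X_s).
\]
Both $I_t$ and $K_t$ are $\G'_{t-1}$-measurable. On the event $I_t=0$, we have $V_{K_t}(S_t)=V_{K_{t-1}}(S_{t-1})$. On the event $I_t=1$, the fact that $\bD_t\in\mathcal D$ gives
\[
\E[V_{K_t}(S_t)\mid\G'_{t-1}]=A_{\bD_t}V_{K_t}(S_{t-1})\le V_{K_t+1}(S_{t-1})=V_{K_{t-1}}(S_{t-1}).
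\]
Thus $V_{K_t}(S_t)$ is a supermartingale. Also, $\E[I_t\mid\G_n]=c_t$, because the weights are $\G_n$-measurable and $(N,\omega)$ is independent of $\G_n$. By Jensen's inequality,
\[
\E\,\Phi\left(\sum_{t=1}^nc_t\eta_tg(X_t)\right)=\E\,\Phi(\E[S_n\mid\G_n])\le\E\,\Phi(S_n)\le\E\,V_{K_n}(S_n)\le\E\,V_N(0).
\]
Lemma \ref{lem:value} now gives \eqref{eq:convex}.

For the converse, apply \eqref{eq:convex} with $g=(f)_{f\in\F_{1,k}}$ and $\Phi(v)=\max_fv_f$. Letting $L\to\infty$ in Lemma \ref{lem:sparse} gives $\max_{|J|\le k}\sum_{t\in J}|c_t|\le\kappa(k)$ for every $k\ge1$, which is \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $j\le n$ we have $\min(N,j)\ge(j/n)\min(N,n)$, so the weights $c_t=\kappa(n)/n$ satisfy \eqref{eq:weights}. For finite $\F$, Theorem \ref{thm:weights} with $g=(f)_{f\in\F}$ and $\Phi=\max$ reads $\kappa(n)\R_n(\F,X)\le m\R_m(\F,Z)$. Countable classes follow by bounded convergence along increasing finite subclasses. Lemma \ref{lem:sparse} with $b=1$ and $k=n$ shows that the constant cannot be reduced.

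For \eqref{eq:simple}, let $\Delta=qm-n\ge0$. The variance of $N$ is at most $qm=n+\Delta$, so
\[
2(n-\kappa(n))=\E|N-n|-\Delta\le\sqrt{n+\Delta+\Delta^2}-\Delta\le\sqrt n.
\]
Hence $n/\kappa(n)\le(1-\tfrac12n^{-1/2})^{-1}\le1+n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
With probability at least $1-\delta$, either $N=0$ or $N\ge k_\delta$. In the first case \eqref{eq:prob} holds because Rademacher complexity is nonnegative. In the second it follows from Theorem \ref{thm:main}, since $\kappa$ is nondecreasing.

Next observe that
\begin{equation}\label{eq:quant}
\Pr[1\le N\le k_\delta]>\delta.
\end{equation}
This follows from the maximality of $k_\delta$ if $k_\delta<m$, and from $\delta<1-p^m$ if $k_\delta=m$. Let $C<m/\kappa(k_\delta)$. By Lemma \ref{lem:sparse}, for large $L$ the class $\F=\F_{1,k_\delta}$ satisfies $\R_n(\F,\bD)>C\,\R_m(\F,q\bD+p\bU)$ for all $1\le n\le k_\delta$. By \eqref{eq:quant}, the bound with constant $C$ fails with probability greater than $\delta$.

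The upper bound in \eqref{eq:explicit} is $\kappa(k_\delta)\le\E N$. For the lower bound, let $a=\E[N\mid N\le k_\delta]$. The variable $\min(N,k_\delta)$ has conditional mean $a$ on the event $N\le k_\delta$, and equals $k_\delta\ge a$ elsewhere. Hence $\kappa(k_\delta)\ge a$. With $\nu=\min(q,1/4)$ and $\lambda>0$,
\[
\E e^{\lambda(qm-N)}\le e^{m\nu\lambda^2/2}.
\]
The bound with $1/4$ is Hoeffding's lemma. The bound with $q$ follows from $\lambda q+\log(1-q+qe^{-\lambda})\le q(\lambda-1+e^{-\lambda})\le q\lambda^2/2$. By Jensen's inequality and \eqref{eq:quant},
\[
e^{\lambda(qm-a)}\le\E\bigl[e^{\lambda(qm-N)}\bigm| N\le k_\delta\bigr]\le\delta^{-1}e^{m\nu\lambda^2/2}.
\]
Optimizing over $\lambda$ gives $qm-a\le\sqrt{2m\nu\log(1/\delta)}$, which proves \eqref{eq:explicit}.
\end{proof}

For stratified samples, each round receives its own share of the joint sample in place of a common budget.

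\begin{proof}[Proof of Theorem \ref{thm:avg}]
As before, it suffices to treat finite $\F$, with $g=(f)_{f\in\F}$ and $\Phi=\max$. Let $\alpha=q/n$, and define
\[
\bQ_t=\frac{\bP-\alpha\sum_{s\le t}\bD_s}{1-\alpha t},\qquad\theta_t=\frac{\alpha}{1-\alpha(t-1)}.
\]
If $p=0$, then $\theta_n=1$ and we set $\bQ_n=\bP$. We have $\bQ_0=\bP$. By \eqref{eq:avg}, each $\bQ_t$ with $t\ge1$ is a $\G_{t-1}$-measurable distribution, and
\begin{equation}\label{eq:split}
\bQ_{t-1}=\theta_t\bD_t+(1-\theta_t)\bQ_t.
\end{equation}

Let $(N_1,\dots,N_{n+1})$ be multinomial with $m$ trials and probabilities $(\alpha,\dots,\alpha,p)$, independent of $\G_n$. Put
\[
K_t=m-\sum_{s\le t}N_s,\qquad S_t=\sum_{s\le t}\min(N_s,1)\,\eta_sg(X_s),\qquad Y_t=A_{\bQ_t}^{K_t}\Phi(S_t),
\]
where powers of an operator denote its iterates. The operators \eqref{eq:A} are linear in the measure, and they commute by Fubini's theorem. Using \eqref{eq:split}, and then $A_{\bD_t}\Psi\ge\Psi$ for convex $\Psi$, we get for every integer $K\ge0$
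\begin{align*}
A_{\bQ_{t-1}}^K\Phi&=\sum_{j=0}^K\binom Kj\theta_t^j(1-\theta_t)^{K-j}A_{\bD_t}^jA_{\bQ_t}^{K-j}\Phi\\
&\ge\sum_{j=0}^K\binom Kj\theta_t^j(1-\theta_t)^{K-j}A_{\bD_t}^{\min(j,1)}A_{\bQ_t}^{K-j}\Phi.
\end{align*}
Given $\G_{t-1}$ and $N_1,\dots,N_{t-1}$, the count $N_t$ is $\mathrm{Binomial}(K_{t-1},\theta_t)$ and independent of $(X_t,\eta_t)$. Taking $K=K_{t-1}$ and evaluating at $S_{t-1}$ therefore gives
\[
Y_{t-1}\ge\E[Y_t\mid\G_{t-1},N_1,\dots,N_{t-1}].
\]
It follows that $\E\,\Phi(S_n)\le\E Y_n\le Y_0=m\R_m(\F,\bP)$. On the other hand,
\[
\E[S_n\mid\G_n]=\bigl(1-(1-\alpha)^m\bigr)\sum_{t=1}^n\eta_tg(X_t),
\]
and Jensen's inequality gives \eqref{eq:avgbound}.

For optimality, take the class $\F_{n,1}$ and $\bP=q\bD+p\bU$, with $\bD_t$ uniform on block $t$. Then \eqref{eq:avg} holds and $\R_n(\F_{n,1},X)=1$, while \eqref{eq:ex1} gives $m\R_m(\F_{n,1},\bP)\to n(1-(1-q/n)^m)$.
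\end{proof}

It remains to prove the two generalization bounds.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
(a) First let $\F$ be finite, with $g=(f)_{f\in\F}$ and $\Phi=\max$. We claim that
\begin{equation}\label{eq:Vn}
V_n(0)\le\frac{nm}{\kappa(n)}\R_m(\F,Z).
\end{equation}
Fix $\epsilon>0$. For each $k$, the open sets $\{v:A_\bD V_k(v)>V_{k+1}(v)-\epsilon\}$, $\bD\in\mathcal D$, cover $\mathbb R^d$, so countably many of them do. Choosing the first of these that contains $v$ gives a measurable $\epsilon$-optimal choice of $\bD$. Define a process $X'$ by making this choice in round $t$, with $k=n-t$ and $v$ equal to the current signed sum. Then $X'$ satisfies the mixture assumption and $n\R_n(\F,X')\ge V_n(0)-n\epsilon$. Applying Theorem \ref{thm:main} and letting $\epsilon\to0$ proves \eqref{eq:Vn}.

Now put $H_t=\frac12\sum_{s\le t}(\bD_sg-g(X_s))$ and $Y_t=2V_{n-t}(H_t)$. For any convex $\Psi$,
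\[
\Psi\left(v+\tfrac12(\bD_tg-g(x))\right)\le\tfrac12\int\Psi(v+g(x'))\,\bD_t(dx')+\tfrac12\Psi(v-g(x)).
\]
Integrating over $x\sim\bD_t$, with $\Psi=V_{n-t}$ and $v=H_{t-1}$, gives
\[
\E[Y_t\mid\G_{t-1}]\le2A_{\bD_t}V_{n-t}(H_{t-1})\le Y_{t-1}.
\]
By induction, each $V_k$ is $1$-Lipschitz in the maximum norm. Since $\|g(x)-g(x')\|_\infty\le M$, the variable $Y_t$ lies in an interval of length $M$ given $\G_{t-1}$. Applying Hoeffding's lemma conditionally in each round yields $\E e^{\lambda(Y_n-Y_0)}\le e^{n\lambda^2M^2/8}$ for $\lambda>0$. By Markov's inequality, with probability at least $1-\delta$,
\[
\max_{f\in\F}\sum_{t=1}^n(\bD_tf-f(X_t))=Y_n\le2V_n(0)+M\sqrt{n\log(1/\delta)/2}.
\]
Together with \eqref{eq:Vn}, this proves (a) for finite $\F$. For countable $\F$, the failure event is an increasing union of events involving finite subclasses, each of probability at most $\delta$.

(b) Write $\bP=q\bD+p\bU$. Draw $X_1,\dots,X_n$ i.i.d.\ from $\bD$. Independently, draw $N$ and then a uniformly random set $J\subseteq\{1,\dots,n\}$ of size $\min(N,n)$, so that $\Pr[t\in J]=\kappa(n)/n$. Collect the points $X_t$ with $t\in J$, another $N-|J|$ fresh draws from $\bD$, and $m-N$ fresh draws from $\bU$. In uniformly random order, these form an i.i.d.\ sample $Z_1,\dots,Z_m$ from $\bP$. For every $f$,
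\begin{align*}
\E\left[m\bP f-\sum_{i=1}^mf(Z_i)\,\middle|\,X_1,\dots,X_n\right]
&=m\bP f-\frac{\kappa(n)}n\sum_{t=1}^nf(X_t)-(qm-\kappa(n))\bD f-pm\bU f\\
&=\kappa(n)\left(\bD f-\frac1n\sum_{t=1}^nf(X_t)\right).
\end{align*}
Taking the supremum over $f$ and using Jensen's inequality gives $\kappa(n)\Gap_n(\F,\bD)\le m\,\Gap_m(\F,\bP)$. Optimality follows from Lemma \ref{lem:sparse} with $b=1$ and $k=n$.
\end{proof}

\end{document}
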